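# Beyond Follow-up: Sharp Extrapolation Rates for Survival Curves under Pre-Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decisions about a kidney graft concern decades, while many recipients have been observed for only a few years. The EnSurv model generates log-failure times as $g(X+\eta)+\beta^\top X$. Its training objective targets a pooled approximation of the survival curve and stops at a fixed horizon. We determine what the model itself can deliver when the noise $\eta$ has a Gaussian component and $g$ is an arbitrary Borel function. We construct a generator that recovers the true curves over each patient's follow-up at rate $n^{-1/2}$, up to logarithms, under any conditionally independent censoring. The same generator extrapolates to a patient-specific horizon, which can exceed the longest follow-up in the study. For convex observation windows, the minimax risk before that horizon is
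$$n^{-1/2}\exp\{(\kappa V+o(1))\log n/\log\log n\},$$
where $V$ is an explicit geometric constant. Here $\kappa=1$ if $\beta$ is known, and $\kappa=2$ if it ranges over a neighborhood, however small. After that horizon, uniformly consistent estimation is impossible. No positivity assumption, censoring model or smoothness of $g$ is needed.

## 1. Introduction

A patient who is offered a kidney wants to know how long it will function. Registries answer this question least well for the patients who most resemble today's candidates, because those patients were transplanted most recently. Their long-term outcomes are censored with probability one.

Most nonparametric survival methods exclude this situation by a positivity assumption: every covariate profile must have some chance of being followed to the time of interest. The conditional Kaplan–Meier (KM) estimator (Beran, 1981) and recent generative methods (Zhou et al., 2022; Kim et al., 2025; Jonkers et al., 2026) work within that region. Accelerated failure time and location–scale models can transfer tail information between profiles (Buckley and James, 1979; Van Keilegom and Akritas, 1999). They do so by giving every patient the same standardized error law.

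Our starting point is EnSurv (Pathak et al., 2026), which combines a pre-additive noise model (pre-ANM) with a linear pathway. Because few similar patients remain at risk late in follow-up, its authors complete censored records from a pooled KM tail. They prove risk consistency for the resulting working law, bound its distance from the truth, and restrict predictions to a prespecified horizon.

Pre-ANMs, however, were introduced for extrapolation. Shen and Meinshausen (2025) treat a monotone link and a scalar covariate, and Šola et al. (2026) treat multivariate index models, both without censoring. This suggests asking whether the EnSurv model can replace follow-up that was never collected, how far it can do so, and at what statistical cost. Our contributions are three-fold.

1. We fit a generator that converges to the true conditional survival function at a nearly parametric rate over the observed follow-up, uniformly over all links, slopes and conditionally independent censoring laws (Theorem 1).
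2. We find the exact horizon up to which a patient's curve can be extrapolated, and the minimax risk before it. Not knowing $\beta$ exactly doubles the exponent of the extrapolation cost (Theorem 2).
3. We show that $\beta$ is learned from the censored data unless the survival surface is analytic. Extrapolation then needs no prior knowledge of $\beta$ beyond a bound (Corollary 3).

The closest analytic work is on the stable extrapolation of analytic functions (Demanet and Townsend, 2019; Batenkov et al., 2019). It explains the form of the rate when $\beta$ is known. With unknown $\beta$, two competing survival surfaces are analytic along different hyperplanes, and their difference need not even be continuous. Resolving this case sharply is our main technical contribution.

Section 2 gives an example, Section 3 describes the method, Section 4 states the results, and Section 5 discusses limitations. All proofs are in the supplementary material.

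## 2. Motivating Example: Incomplete Registry Follow-up

Consider a registry that accrues patients for 29 years and then closes. This is about the span of the cohort studied by Pathak et al. (2026). Suppose the time $x$ from transplantation to closure enters the covariate profile. A patient with $x=5$ cannot be followed for ten years, so positivity fails. Ten-year survival is observed only for $x\in(10,29)$.

Suppose instead that everyone is followed to time $\tau$, and that a risk index $x\in(0,1)$ has slope $\beta=-1$. High-risk grafts then age faster. Time $\tau$ for a graft with $x=1$ corresponds to time $e^{0.8}\tau\approx2.2\tau$ for a graft with $x=0.2$. Since $g$ is arbitrary, however, the two grafts need not share a residual distribution.

In both cases, information must be carried from the profiles still under observation to a different profile. We show that Gaussian pre-additive noise makes this possible.

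## 3. Methodology

### 3.1 Problem Formulation

All times are on the logarithmic scale. Let $Z\in(-\infty,\infty]$ be the failure time, $C\in\mathbb R$ the censoring time and $X\in\mathbb R^d$ the covariates. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(Z,C)$ and $\delta=\mathbf 1\{Z\le C\}$. Throughout, we assume
$$\|X\|\le R,\qquad Z\perp C\mid X. \tag{1}$$
Write $S(z\mid x)=\mathbb P(Z>z\mid X=x)$ and $G(z\mid x)=\mathbb P(C\ge z\mid X=x)$. The function $G$ is unknown and may vanish. We measure error during follow-up by
$$\mathcal D(S_1,S_2)=\mathbb E\sup_{z\le Y}|S_1(z\mid X)-S_2(z\mid X)|,$$
where the expectation is over a new patient from the true population.

### 3.2 Model Formulation

Fix $\sigma>0$ and a nonempty closed set $B\subseteq\mathbb R^d$. Let $\mathcal M(B)$ consist of the survival functions generated by
$$Z=g(X+\sigma\epsilon,\xi)+\beta^\top X,\qquad \beta\in B. \tag{2}$$
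Here $\epsilon\sim N(0,I_d)$, $\xi\sim\mathrm{Unif}(0,1)$ and $X$ are independent, and $g$ is any Borel function with values in $(-\infty,\infty]$.

The variable $\xi$ absorbs any further noise. Thus (2) contains every EnSurv network, of any size, whose noise is $\sigma\epsilon$ plus an independent vector. In particular, it covers Gaussian noise with unknown covariance $\Sigma\succeq\sigma^2I_d$.

Let $\varphi_\sigma$ be the density of $\sigma\epsilon$, and put $q_s(w)=\mathbb P\{g(w,\xi)>s\}$. Then
$$S(z\mid x)=\theta_{z-\beta^\top x}(x),\qquad \theta_s=q_s*\varphi_\sigma. \tag{3}$$
This defines $S$ at every $x\in\mathbb R^d$.

### 3.3 Estimation

Let $\mathcal H$ be the reproducing kernel Hilbert space of the kernel
$$\tfrac14\exp\{2(x^\top x'-R^2)/\sigma^2\},$$
with feature map $\psi$. Then $f(x)=\langle f,\psi(x)\rangle$, and $\|\psi(x)\|^2\le1/4$ for $\|x\|\le R$. Write $\psi_i=\psi(X_i)$ and $\|f\|_A^2=\langle f,Af\rangle$. The first two steps use the first $m=\lfloor n/2\rfloor$ observations.

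**Step 1: a kernel product-limit estimator.** For a trial slope $b\in B$, put $R_i=Y_i-b^\top X_i$ and
$$A_s=I+\sum_{R_i\ge s}\psi_i\otimes\psi_i,\qquad D_s=\sum_{R_i=s,\ \delta_i=1}\psi_i\otimes\psi_i .$$
Starting from the constant function $1$, define a right-continuous step process by
$$\widehat\theta_s=(I-A_s^{-1}D_s)\widehat\theta_{s-}. \tag{4}$$
This is the KM product with operators in place of counts. Regressing on the risk set at each failure time follows Aalen (1989).

**Step 2: conversion to a generator.** Let $r_1<\dots<r_J$ be the distinct residuals. Choose Borel functions $1\ge \widetilde q_1\ge\dots\ge \widetilde q_J\ge0$ that minimize
$$\max_j\|\widetilde q_j*\varphi_\sigma-\widehat\theta_{r_j}\|_{A_{r_j}}$$
to within $1$. Take the first qualifying member of a fixed countable family whose convolutions are dense among the feasible ones in $\mathcal H^J$. The choice then depends on $b$ only through the ordering of the residuals, including ties.

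Set $\widetilde\theta_s=1$ for $s<r_1$, and $\widetilde\theta_s=\widetilde q_j*\varphi_\sigma$ on $[r_j,r_{j+1})$, where $r_{J+1}=\infty$. Then $S_b(z\mid x)=\widetilde\theta_{z-b^\top x}(x)$ belongs to $\mathcal M(\{b\})$.

**Step 3: selection of the slope.** We use the minimum-distance principle of Yatracos (1985). Fix $b_1,b_2\in B$ and a threshold $t\in\{2^{-j}:1\le j\le\lceil\log_2n\rceil\}$. At the profile $X$, define:

- $\zeta$, the first time at which $|S_{b_2}-S_{b_1}|>t$;
- $\varsigma$, the sign of $S_{b_2}-S_{b_1}$ at $\zeta$;
- $\zeta'$, the smallest time such that $\varsigma(S_{b_2}-S_{b_1})>0$ on $[\zeta',\zeta]$.

For a survival function $S'$, also evaluated at $X$, put
$$U_{b_1,b_2,t}(S')=\varsigma\,\mathbf 1\{Y\ge\zeta'\}\big[S'(Y\wedge\zeta)-S'(\zeta'-)+\delta\,\mathbf 1\{Y\le\zeta\}S'(Y-)\big]. \tag{5}$$
Set $U=0$ if $\zeta$ does not exist. Let $\mathbb P_n'$ average over the second half of the sample, and define
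$$\widehat\beta\in\operatorname*{arg\,min}_{b\in B}\ \sup_{b_1,b_2,t}|\mathbb P_n'U_{b_1,b_2,t}(S_b)|,\qquad \widehat S=S_{\widehat\beta}.$$
The criterion takes finitely many values (Section B.3), so a minimizer exists. Suprema and selections are understood in the universally measurable sense. Apart from the data, $\widehat S$ uses only $\sigma$, $R$ and $B$.

## 4. Theoretical Properties

We first control the estimator during follow-up, and then turn to extrapolation. Define
$$\Theta=\int\|\varphi_\sigma(w-\cdot)\|\,dw,\qquad \Gamma_m=\sup_{\|x_i\|\le R}\log\det\Big(I+\sum_{i\le m}\psi(x_i)\otimes\psi(x_i)\Big).$$
Lemma S.1 shows that $\Theta<\infty$ and $\Gamma_m=O\{(\log m)^{d+1}\}$.

**Proposition 1 (Simultaneous error bound).** *Under (1) and (2), run Step 1 with $b=\beta$, and put $E^*=\sup_s\|\widehat\theta_s-\theta_s\|_{A_s}$. For every $u>0$,*
$$\mathbb P(E^*>u)\le(4\Gamma_m+10\Theta^2)/u^2 .$$

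Since $|\widehat\theta_s(x)-\theta_s(x)|\le E^*\|\psi(x)\|_{A_s^{-1}}$, a known slope gives a finite-sample confidence band for all profiles and all times.

**Theorem 1 (Recovery during follow-up).** *Under (1), for every $S\in\mathcal M(B)$ and $n\ge4$,*
$$\mathbb E\,\mathcal D(\widehat S,S)\le c\,n^{-1/2}(\log n)^{d+5/2},$$
*where $c$ depends only on $d$, $\sigma$ and $R$.*

There is no pooling term in this bound. The covariates may be discrete, and $B=\mathbb R^d$ is allowed.

For extrapolation, we impose the following conditions.

- **(A1)** $X$ has a density $p$ on a bounded open convex set $\Omega$, and $C\le a(X)$ almost surely for a concave function $a:\Omega\to\mathbb R$.
- **(A2)** $p(x)G(z\mid x)$ is bounded away from zero on compact subsets of the observation window $\mathcal O=\{(x,z):x\in\Omega,\ z<a(x)\}$.
- **(A3)** $B$ is compact, and $S\ge h$ on $\mathcal O$ for a fixed $h\in(0,1/2)$.

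Condition (A1) makes $\mathcal O$ open and convex. It covers both examples of Section 2, with $a(x)=\log x$ and $a(x)=\log\tau$. Condition (A2) says that $a(x)$ is the actual limit of follow-up. Condition (A3) says that some grafts outlive their follow-up.

Fix a target $(x_0,z_0)\in\mathbb R^d\times\mathbb R$. For a slope $\beta$, put
$$z_\beta(x)=z_0+\beta^\top(x-x_0),\qquad K_\beta=\{x\in\Omega:z_\beta(x)<a(x)\}.$$
Thus $K_\beta$ contains the profiles still under observation at the time that corresponds to the target. Define the **extrapolation horizon**
$$z^*(x_0)=\min_{\beta\in B}\ \sup_{x\in\Omega}\{a(x)+\beta^\top(x_0-x)\}.$$
All the sets $K_\beta$, $\beta\in B$, are nonempty exactly when $z_0<z^*(x_0)$. For nonempty $K_\beta$, let
$$\rho(\beta)=\inf\{\rho\in(0,1):\ x_0+v\in K_\beta\text{ and }x_0+\rho v\in K_\beta\text{ for some }v\}.$$
Along the most favorable ray from $x_0$, this is the distance to the near end of $K_\beta$ divided by the distance to its far end. The defining condition is open, so $\rho(\cdot)$ is upper semicontinuous. When $z_0<z^*(x_0)$, it attains a maximum $\rho^*<1$ on $B$. Finally, put
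$$V(\rho)=\log\frac{1+\sqrt\rho}{1-\sqrt\rho}=\operatorname{arcosh}\frac{1+\rho}{1-\rho}.$$

For fixed $p$ and $G$, let $\mathcal R_n$ be the minimax expected absolute error for estimating $S(z_0\mid x_0)$, over all $S\in\mathcal M(B)$ that satisfy (A3).

**Theorem 2 (Horizon and minimax cost of extrapolation).** *Assume (1) and (A1)–(A3).*

*(i) If $z_0>z^*(x_0)$, then $\mathcal R_n\ge1/2$ for every $n$.*

*(ii) Let $z_0<z^*(x_0)$. Put $\kappa=1$ if $B$ is a single point, and $\kappa=2$ if $B$ is the closure of a nonempty open set. Then*
$$\mathcal R_n=n^{-1/2}\exp\Big\{\big(\kappa V(\rho^*)+o(1)\big)\frac{\log n}{\log\log n}\Big\}. \tag{6}$$
*The single generator $\widehat S$ attains (6) at every such target. The lower bounds hold even when $p$ and $G$ are known, and $g$ is real-valued and does not depend on $\xi$.*

The risk therefore jumps from $n^{-1/2+o(1)}$ to a constant at the horizon. In the first example, with $B=\{0\}$, every patient's curve is estimable at all times below 29 years. Ten-year survival at $x_0=5$ has $\rho^*=5/24$ and $V(\rho^*)\approx0.99$. In the second example, with $B=\{-1\}$, the curve at $x_0=0.2$ is estimable at all times below $e^{0.8}\tau$, although nobody is observed after $\tau$.

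The factor two has a simple source. An extrapolation formula must be nearly exact along the hyperplanes of two different slopes at once. It pays for a polynomial of degree about $\log n/\log\log n$ along each.

A large set $B$ shortens the worst-case horizon. The next result shows when the data remove this loss.

**Corollary 3 (Learning the slope).** *Assume (1) and (A1)–(A3), and let $S\in\mathcal M(B)$ have slope $\beta$. Suppose $S$ does not agree almost everywhere on $\mathcal O$ with a real-analytic function. Then $\widehat\beta\to\beta$ in probability. For every target with $K_\beta\ne\emptyset$ and every $\eta>0$,*
$$\widehat S(z_0\mid x_0)-S(z_0\mid x_0)=O_P\Big(n^{-1/2}\exp\Big\{\big(2V(\rho(\beta))+\eta\big)\frac{\log n}{\log\log n}\Big\}\Big).$$
*The hypothesis holds whenever $g$ is bounded below and $S<1$ somewhere on $\mathcal O$.*

Some such hypothesis is necessary. The log-normal model $Z\mid X\sim N(\beta^\top X,s^2)$ has a representation (2) with every slope within $s/\sigma$ of $\beta$.

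**Remark 1.** The noise law matters. With uniform noise on a cube, as in the experiments of Pathak et al. (2026), the target is not identified over arbitrary links when $x_0\notin\overline{K_\beta}$ and $K_\beta\neq\emptyset$. Indeed, by convexity, some set of latent values has positive probability from $x_0$ and probability zero from every profile in $\overline{K_\beta}$. Let $g=z_0-\beta^\top x_0$ on that set and $g=\infty$ elsewhere. Every patient is then censored, just as for $g\equiv\infty$, but the target differs.

## 5. Discussion

With a Gaussian noise component, the EnSurv family needs neither pooled completion nor positivity. One fitted generator recovers individual curves during follow-up and extends them as far as any method can, at the optimal rate. The linear pathway sets the horizon, and the geometry of the late risk set sets the cost.

### Limitations and Future Directions

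The factor multiplying $n^{-1/2}$ in (6) is subpolynomial, but it can be large at registry sample sizes. The lower bound is therefore also a warning against distant extrapolation. Like any extrapolation, ours relies on the model outside the window where it can be checked.

The results are theoretical, and the dimension is fixed. We do not provide an efficient implementation of Steps 2 and 3. Sharp constants for nonconvex windows, and the effect of misspecification, remain open.

# Supplementary Material

## A. Additional Theoretical Results

Lemma S.1 collects the consequences of Gaussian smoothing. Lemma S.2 and Proposition S.1 give the upper bound in Theorem 2, and Lemmas S.3 and S.4 supply the lower bound.

The letter $c$ denotes finite positive constants that do not depend on $n$, $k$ or $g$. We write $T_k$ for the Chebyshev polynomial and $\|\mu\|$ for total variation. For a polynomial $P$, $\|P\|_1$ is the sum of the absolute values of its coefficients.

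**Lemma S.1 (Regularity).** *For every model (2), the following hold.*

*(i) $|\partial_v^k\theta_s(x)|\le(\|v\|/\sigma)^k\sqrt{k!}$ for all $s,x,v,k$.*

*(ii) The map $s\mapsto\theta_s$ is right-continuous in $\mathcal H$, tends to $1$ as $s\to-\infty$, and has total variation at most $\Theta<\infty$.*

*(iii) For $m\ge2$, $\ \sum_{i\le m}\|\psi_i\|^2_{A_{R_i}^{-1}}\le\Gamma_m\le c(\log m)^{d+1}$.*

**Lemma S.2 (Extrapolation along two directions).** *Fix $0<\rho<\rho'<1$ and $L>0$. For every $k\ge2$, there is a finitely supported signed measure $\mu$ on*
$$\{(t,t'):t,t'\ge0,\ \rho\le t+t'\le1\},$$
*with $\|\mu\|\le c\,e^{2kV(\rho')}$, that has the following property. If $f=f_1+f_2$ on $[0,1]^2$, where $|\partial_t^kf_1|\le L^k\sqrt{k!}$ and $|\partial_{t'}^kf_2|\le L^k\sqrt{k!}$, then*
$$\Big|f(0,0)-\int f\,d\mu\Big|\le c^k/\sqrt{k!}.$$

No regularity of $f_1$ in $t'$, or of $f_2$ in $t$, is assumed.

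**Proposition S.1 (Stability).** *Assume (1) and (A1)–(A3). Let $z_0<z^*(x_0)$ and $\rho'\in(\rho^*,1)$. Put $\kappa=1$ if $B$ is a point, and $\kappa=2$ otherwise. For the true $S\in\mathcal M(B)$, every $S'\in\mathcal M(B)$ and every $k\ge2$,*
$$|S'(z_0\mid x_0)-S(z_0\mid x_0)|\le c\,e^{\kappa kV(\rho')}\,\mathcal D(S',S)+c^k/\sqrt{k!},$$
*where $c$ does not depend on $S$ or $S'$.*

**Lemma S.3 (Degree doubling).** *Fix $\alpha>1$. For large $k$, there are $\omega\in[0,k]$ and a complex polynomial $P$ of degree at most $k$, with $\log\|P\|_1\le ck\log\log k$, such that $f(y)=2\operatorname{Re}\{e^{i\omega y}P(y)\}$ satisfies*
$$\max_{[-1,1]}|f|\le k^2,\qquad |f(\alpha)|\ge\exp\{2k\operatorname{arcosh}\alpha-o(k)\}.$$

For the last lemma, fix a unit vector $u$, write $y=u^\top(x-x_0)$, and put
$$\chi(w,y)=\exp\{-(w^2+y^2)/(8\sigma^2)\}.$$
Let $\phi_s$ denote the univariate $N(0,s^2)$ density.

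**Lemma S.4 (Admissible perturbations).** *Let $j\in\{-1,0,1\}$, $\omega\in\mathbb R$, $b,\gamma>0$ and $k\ge1$. Let $P$ be a complex polynomial of degree at most $k$. There is a constant $c_\sigma$, depending only on $\sigma$, such that if*
$$\gamma(1+|\omega|)\|P\|_1(c_\sigma k)^{k/2}\le1, \tag{7}$$
*then*
$$\pi(w\mid y)=\tfrac12\phi_{3\sigma}(w)+\gamma\,\partial_w\big[\chi(w,y)\operatorname{Re}\{e^{-i\omega(w-jy)}P(y)\}\big] \tag{8}$$
*is at least $\phi_{3\sigma}(w)/4$ and has integral $1/2$. Let $W$ have this conditional subdensity, with the remaining mass at $\infty$. Then, for any $\beta$, the conditional law of $Z=z_\beta(X)+bW$ belongs to $\mathcal M(\{\beta+jbu\})$.*

## B. Mathematical Proofs

### B.1 Proof for Lemma S.1

(i) The $k$th derivative of $\varphi_\sigma$ along a unit vector is $\pm\sigma^{-k}\varphi_\sigma$ times a Hermite polynomial with second moment $k!$. Use $0\le q_s\le1$ and the Cauchy–Schwarz inequality.

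(ii) The space $\mathcal H$ is the Fock space of entire functions that are real on $\mathbb R^d$. Its squared norm is a constant multiple of
$$\iint|f(x+iy)|^2e^{-2(\|x\|^2+\|y\|^2)/\sigma^2}\,dx\,dy.$$
Since $|\varphi_\sigma(w-x-iy)|^2=\varphi_\sigma(w-x)^2e^{\|y\|^2/\sigma^2}$, we obtain $\|\varphi_\sigma(w-\cdot)\|=c\,e^{-\|w\|^2/(3\sigma^2)}$. Hence $\Theta<\infty$, and $\theta_s=\int q_s(w)\varphi_\sigma(w-\cdot)\,dw$ is an integral in $\mathcal H$. Each map $s\mapsto q_s(w)$ is right-continuous and decreases from $1$. The variation bound follows, and dominated convergence gives the other two claims.

(iii) These are standard log-determinant arguments (Lai and Wei, 1982; Srinivas et al., 2010). Order the observations by decreasing residual, and put $F_i=I+\sum_{j\le i}\psi_j\otimes\psi_j$. Then $A_{R_i}\succeq F_i$, and
$$\|\psi_i\|^2_{F_i^{-1}}=1-\frac{\det F_{i-1}}{\det F_i}\le\log\frac{\det F_i}{\det F_{i-1}}.$$
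Summing gives the first inequality.

For the second, split the Taylor series of the kernel at degree $J=\lceil\log m\rceil$. The Gram matrix becomes a sum of two positive semidefinite matrices. The first has rank at most $(J+1)^d$ and norm at most $m$. The second has trace at most $cme^{-J}$. Therefore $\Gamma_m\le(J+1)^d\log(1+m)+c$. ∎

### B.2 Proof for Proposition 1

Condition on the covariates, and define
$$N_i(s)=\mathbf 1\{R_i\le s,\ \delta_i=1\},\qquad dH_i(s)=-\mathbf 1\{R_i\ge s\}\frac{d\theta_s(X_i)}{\theta_{s-}(X_i)}.$$
Under independent censoring, the processes $M_i=N_i-H_i$ are independent square-integrable martingales for the observed history, with $d\langle M_i\rangle=(1-\Delta H_i)\,dH_i$. Ties are allowed (Fleming and Harrington, 1991, Sections 1.3 and 2.6).

Put $e_s=\widehat\theta_s-\theta_s$ and $dQ=\sum_i\psi_i\otimes\psi_i\,dH_i$. By (4) and the definition of $A$,
$$A\,d\widehat\theta=-\sum_i\psi_i\widehat\theta_-(X_i)\,dN_i,\qquad A\,d\theta=d\theta-dQ\,\theta_- .$$
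Subtracting gives $A\,de=-dM-dF$, where
$$dM=\sum_i\psi_i\widehat\theta_-(X_i)\,dM_i,\qquad dF=dQ\,e_-+d\theta .$$
The process $F$ is predictable. Each update in (4) contracts the $A_s$-norm, so $\widehat\theta$ is bounded for fixed $m$. All the martingale integrands below are therefore bounded.

Let $\mathcal E_s=\|e_s\|_{A_s}^2$. The process $A$ is a nonincreasing, left-continuous step function. The chain rule thus gives
$$\mathcal E_t\le-2\int_{-\infty}^t\langle e_-,dM+dF\rangle+\sum_{s\le t}\|\Delta M_s+\Delta F_s\|^2_{A_s^{-1}}. \tag{9}$$
The integral against $M$ and the cross term in the square are martingales. Since $0\preceq\Delta Q\preceq A$ and $A\succeq I$,
$$\|\Delta F\|_{A^{-1}}^2\le\tfrac32\langle e_-,\Delta Q\,e_-\rangle+3\|\Delta\theta\|^2.$$

Put $\ell_i(s)=\|\psi_i\|^2_{A_s^{-1}}\le1/4$. By orthogonality of the $M_i$, the compensator of $\sum\|\Delta M\|^2_{A^{-1}}$ has increments at most
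$$\sum_i\ell_i\,\widehat\theta_-(X_i)^2\,dH_i\le2\sum_i\ell_i\,dH_i+\tfrac12\langle e_-,dQ\,e_-\rangle .$$
The term $-2\langle e_-,dQ\,e_-\rangle$ in (9) absorbs both quadratic terms. Moreover, Lemma S.1(iii) gives
$$\mathbb E\sum_i\int\ell_i\,dH_i=\mathbb E\sum_i\int\ell_i\,dN_i\le\Gamma_m .$$

Let $\vartheta=\inf\{s:\mathcal E_s>u^2\}$ and $v=\sup_t\mathbb E\,\mathcal E_{t\wedge\vartheta}<\infty$. Stop (9) at $\vartheta$ and take expectations:
$$v\le2\Gamma_m+3\Theta^2+2\int\mathbb E\big[\|e_{s-}\|\mathbf 1\{s\le\vartheta\}\big]\,\|d\theta_s\|.$$
By Fatou's lemma, the expectation in the integral is at most $\sqrt v$. Since $2\Theta\sqrt v\le v/2+2\Theta^2$, we get $v\le4\Gamma_m+10\Theta^2$.

Finally, $\mathcal E_s\ge\mathcal E_{s+}$, so $\mathcal E_\vartheta\ge u^2$ when $\vartheta<\infty$. Hence $u^2\,\mathbb P(\vartheta\le t)\le v$ for every $t$. ∎

### B.3 Proof for Theorem 1

*The candidate with the true slope.* For $b=\beta$, the choice $\widetilde q_j=q_{r_j}$ is feasible in Step 2. Since $A_s$ decreases,
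$$\sup_s\|\widetilde\theta_s-\theta_s\|_{A_s}\le E':=2E^*+1.$$
For a new patient with residual $r=Y-\beta^\top X$, it follows that
$$\sup_{z\le Y}|S_\beta(z\mid X)-S(z\mid X)|\le\min\{1,\ E'\|\psi(X)\|_{A_r^{-1}}\}.$$

Adding this patient to the sample at most doubles $A_r$. Exchangeability of the $m+1$ patients and Lemma S.1(iii) then give
$$\mathbb E\|\psi(X)\|^2_{A_r^{-1}}\le2\Gamma_{m+1}/(m+1).$$
Proposition 1 gives $\mathbb E\min(E'^2,n)\le c(\log n)^{d+2}$ and $\mathbb P(E'^2>n)\le c(\log n)^{d+1}/n$. By the Cauchy–Schwarz inequality, $\mathcal D_0:=\mathcal D(S_\beta,S)$ satisfies
$$\mathbb E\,\mathcal D_0\le c\,n^{-1/2}(\log n)^{d+3/2}. \tag{10}$$

*Properties of the statistics.* Condition on the first half of the sample, and let $\mathbb PU$ denote the mean of $U$ for a new patient. Clearly $|U|\le1$. The conditional mean of $U(S)$ given $X$ is
$$\varsigma\int_{[\zeta',\zeta]}GS_-\,dS+\varsigma\int_{[\zeta',\zeta]}GS_-\,d(1-S)=0.$$
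Since $U$ is linear and evaluates its argument only at times up to $Y$,
$$|\mathbb PU_{b_1,b_2,t}(S_\beta)|\le3\mathcal D_0 . \tag{11}$$

Next put $e=\varsigma(S_{b_2}-S_{b_1})$. Then $e>0$ on $[\zeta',\zeta]$ and $e(\zeta'-)\le0$. On $\{Y\ge\zeta'\}$,
$$U(S_{b_2})-U(S_{b_1})=e(Y\wedge\zeta)-e(\zeta'-)+\delta\mathbf 1\{Y\le\zeta\}e(Y-).$$
If $Y>\zeta'$, the last two terms are both nonnegative. If $Y=\zeta'$, their sum is $-(1-\delta)e(\zeta'-)\ge0$. Thus, for every observation,
$$U(S_{b_2})-U(S_{b_1})\ge t\,\mathbf 1\Big\{\sup_{z\le Y}|S_{b_2}-S_{b_1}|>t\Big\}. \tag{12}$$

*Uniform deviation.* Let $\Xi=\sup|(\mathbb P_n'-\mathbb P)U_{b_1,b_2,t}(S_b)|$, with the supremum over $b,b_1,b_2,t$.

For a second-half patient $i$, the statistic is determined by $t$ and by the joint ordering of $Y_i$ and the jump times $Y_j+b'^\top(X_i-X_j)$, where $j\le m$ and $b'\in\{b,b_1,b_2\}$. That ordering also determines the step heights, by Step 2. All these orderings are specified by the signs of $O(n^3)$ affine functions on $\mathbb R^{3d}$, which have at most $(cn^3)^{3d}$ sign patterns. Symmetrization and the sub-Gaussian maximal inequality give
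$$\mathbb E\,\Xi\le c\sqrt{\log n/n}.$$

*Conclusion.* By (11), the selection criterion is at most $3\mathcal D_0+\Xi$ at $\beta$, and hence at $\widehat\beta$. Apply (12) with $(b_1,b_2)=(\beta,\widehat\beta)$ to obtain
$$t\,\mathbb P\Big(\sup_{z\le Y}|\widehat S-S_\beta|>t\Big)\le6\mathcal D_0+2\Xi .$$
Summing over the dyadic thresholds yields
$$\mathcal D(\widehat S,S_\beta)\le n^{-1}+2\lceil\log_2n\rceil(6\mathcal D_0+2\Xi).$$
The triangle inequality and (10) finish the proof. ∎

### B.4 Proof for Lemma S.2

We first recall the Chebyshev extrapolation rule (Hoel and Levine, 1964). For $r\ge0$ and $l>0$, interpolate at the $k$ extremal points of $T_{k-1}$, mapped to $[r,r+l]$, and evaluate at $0$. This defines a signed measure $\mu_{r,l}$ that reproduces the value at $0$ of every polynomial of degree below $k$. For $r=0$, it is the point mass at $0$. For $r>0$, its weights alternate in sign. In both cases,
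$$\|\mu_{r,l}\|=T_{k-1}(1+2r/l)\le\exp\{k\operatorname{arcosh}(1+2r/l)\}. \tag{13}$$
If a signed measure $\nu$ on $[0,1]$ annihilates polynomials of degree below $k$, Taylor's theorem gives
$$\Big|\int f\,d\nu\Big|\le\|\nu\|\,\sup|f^{(k)}|/k! . \tag{14}$$

Choose an integer $M$ with $\rho(1+1/M)\le\rho'$. Put $l=(1-\rho')/2$ and $\mu_i=\mu_{i\rho/M,\,l}$ for $0\le i\le M$. We combine these rules by the telescoping device of Smolyak (1963):
$$\nu=\sum_{\substack{i,j\ge1\\ i+j\le M+1}}(\mu_i-\mu_{i-1})\otimes(\mu_j-\mu_{j-1}).$$
Every factor annihilates polynomials of degree below $k$ and has norm at most $c^k$. Apply (14) in the first variable to $f_1$ and in the second variable to $f_2$. This gives $|\int f\,d\nu|\le c^k/\sqrt{k!}$.

Summing first over $j$ and then over $i$ shows that $\nu=\mu_0\otimes\mu_0-\mu$, where
$$\mu=\sum_{i=0}^M\mu_i\otimes\mu_{M-i}-\sum_{i=1}^M\mu_i\otimes\mu_{M+1-i}.$$
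Here $\mu_0\otimes\mu_0$ is evaluation at $(0,0)$. Each product $\mu_i\otimes\mu_j$ in $\mu$ has $\rho\le(i+j)\rho/M\le\rho'$. It is therefore supported in $\{\rho\le t+t'\le\rho'+2l=1\}$. By (13) and concavity of $\operatorname{arcosh}$, its norm is at most
$$\exp\{2k\operatorname{arcosh}(1+\rho'/l)\}=e^{2kV(\rho')}.$$
There are $2M+1$ such products. ∎

### B.5 Proof for Proposition S.1

Fix $\rho\in(\rho^*,\rho')$. Write $o=(x_0,z_0)$ and $v^\beta=(v,\beta^\top v)$. Since $K_\beta$ is convex and $\rho>\rho(\beta)$, each $\beta\in B$ admits a vector $v$ with
$$o+\rho v^\beta\in\mathcal O,\qquad o+v^\beta\in\mathcal O.$$
These conditions are open in $(v,\beta)$. A finite cover of $B$, followed by taking a convex hull, gives a compact convex set $\mathcal O'\subset\mathcal O$ and a radius $r>0$ with the following property. For every $\beta\in B$, there is a ball $\mathcal V_\beta$ of radius $r$ such that both points lie in $\mathcal O'$ for all $v\in\mathcal V_\beta$.

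Let $\Delta(x)=\sup\{|S'(z\mid x)-S(z\mid x)|:(x,z)\in\mathcal O'\}$, with $\sup\emptyset=0$. By (A2) and (A3), $p(x)\mathbb P(Y\ge z\mid x)$ is bounded below on $\mathcal O'$. Hence
$$\int\Delta(x)\,dx\le c\,\mathcal D(S',S). \tag{15}$$

Let $\beta$ and $\beta'$ be the slopes of $S$ and $S'$. For $v\in\mathcal V_\beta$ and $v'\in\mathcal V_{\beta'}$, put
$$f(t,t')=(S'-S)(o+tv^\beta+t'v'^{\beta'}).$$
Changing $t$ leaves $z-\beta^\top x$ fixed, and changing $t'$ leaves $z-\beta'^\top x$ fixed. By (3) and Lemma S.1(i), the terms coming from $-S$ and $S'$ satisfy the hypotheses on $f_1$ and $f_2$ in Lemma S.2. The constant $L$ can be chosen uniformly.

By convexity, the nodes of $\mu$ map into $\mathcal O'$. Therefore
$$|f(0,0)|\le\int\Delta(x_0+tv+t'v')\,d|\mu|(t,t')+c^k/\sqrt{k!}.$$
Average over independent uniform choices of $v$ and $v'$. At every node, $\max(t,t')\ge\rho/2$, so $x_0+tv+t'v'$ has a uniformly bounded density. Inequality (15) now gives the result with $\kappa=2$.

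If $B$ is a point, both terms of $f(t,0)$ are smooth in $t$. Use the single rule $\mu_{\rho,1-\rho}$, whose norm is at most $e^{kV(\rho)}$. Then (14) and the same averaging give $\kappa=1$. ∎

### B.6 Proof for Lemma S.3

We use a Bessel transmutation of the type introduced by Vekua (1967). For real $\lambda$ and even entire $F$, put
$$(\mathcal T_\lambda F)(y)=\frac d{dy}\int_0^yJ_0\big(\sqrt{\lambda(y^2-t^2)}\big)F(t)\,dt .$$
Let $e_j(y)=y^{2j}/(2j)!$. Expanding $J_0$ and evaluating the beta integrals gives
$$\mathcal T_\lambda e_j=\sum_{l\ge0}\binom{j+l}l(-\lambda)^le_{j+l}.$$
The binomial theorem now shows that $\mathcal T_{-\lambda}\mathcal T_\lambda e_j=e_j$. It also shows that $\mathcal T_\lambda e_j$ has Laplace transform $s(s^2+\lambda)^{-j-1}$.

Take $\omega_0=k/\log k$ and $F=\mathcal T_{\omega_0^2}T_{2k}$. Differentiate under the integral, and use $|J_0'(r)/r|\le e^{|\operatorname{Im}r|}/2$. Applied to $\mathcal T_{\omega_0^2}$ and to its inverse, this gives
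$$\max_{[-1,1]}|F|\le1+\omega_0^2,\qquad T_{2k}(\alpha)\le(1+\omega_0^2\alpha^2e^{\omega_0\alpha})\max_{[0,\alpha]}|F|. \tag{16}$$

Write $T_{2k}=\sum_{j\le k}a_je_j$. The Chebyshev differential equation gives
$$|a_j|=\prod_{i=0}^{j-1}\{(2k)^2-(2i)^2\}\le(2k)^{2j}.$$
Inverting the Laplace transform by residues at $\pm i\omega_0$ yields $F(y)=2\operatorname{Re}\{e^{i\omega_0y}P_0(y)\}$, where
$$P_0(y)=\sum_{j\le k}\frac{a_j}{2\pi i}\oint_{|\zeta|=\omega_0}\frac{e^{\zeta y}(i\omega_0+\zeta)}{\{\zeta(2i\omega_0+\zeta)\}^{j+1}}\,d\zeta .$$
The pole at $0$ has order at most $k+1$, so $P_0$ is a polynomial of degree at most $k$. On the contour, $|2i\omega_0+\zeta|\ge\omega_0$. Expanding $e^{\zeta y}$ therefore gives
$$\|P_0\|_1\le2(k+1)e^{\omega_0}(2k/\omega_0)^{2k}=\exp\{O(k\log\log k)\}.$$

Let $y^*$ maximize $|F|$ on $[0,\alpha]$, and set $f(y)=F(yy^*/\alpha)$. This rescaling does not increase the frequency, the coefficient norm or the maximum on $[-1,1]$. Since $\omega_0=o(k)$ and $T_{2k}(\alpha)=\cosh(2k\operatorname{arcosh}\alpha)$, the claims follow from (16). ∎

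### B.7 Proof for Lemma S.4

Put $r=w-jy$, and let $\overline P$ have the conjugate coefficients of $P$. The subdensity of $W-jy$ is
$$F(r,y)=\tfrac12\phi_{3\sigma}(r+jy)+\tfrac\gamma2\,\partial_r\big[\chi(r+jy,y)\{e^{-i\omega r}P(y)+e^{i\omega r}\overline P(y)\}\big].$$
This function is entire in $y$. For independent standard normal variables $\epsilon_1$ and $\epsilon_2$, define the real function
$$q(r,y)=\mathbb EF(r,y+i\sigma\epsilon_1).$$
The modulus of the integrand grows at most like a polynomial times $e^{\epsilon_1^2/4}$, so the expectation converges absolutely. Rotation invariance of $\epsilon_2+i\epsilon_1$ and the mean value property give
$$\mathbb E\,q(r,y+\sigma\epsilon_2)=F(r,y). \tag{17}$$

The first term of $F$ contributes $\frac12\phi_{\sigma\sqrt{9-j^2}}(r+jy)$ to $q$. This is at least a constant multiple of $e^{-(r+jy)^2/(16\sigma^2)}$.

For the second term, use
$$|\chi(r+jy+ij\sigma\epsilon_1,\ y+i\sigma\epsilon_1)|\le\chi(r+jy,y)\,e^{\epsilon_1^2/4},$$
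$$|P(y+i\sigma\epsilon_1)|\le3^k\|P\|_1(1+|y|^k+|\sigma\epsilon_1|^k).$$
Differentiation in $r$ adds a factor of at most $c(1+|\omega|)(1+|r+jy|+|\epsilon_1|)$. By Gaussian moment bounds, the absolute contribution of this term is at most
$$\gamma(1+|\omega|)\|P\|_1(ck)^{k/2}\,e^{-(r+jy)^2/(16\sigma^2)}.$$
For large enough $c_\sigma$, condition (7) makes this at most half of the first contribution. The second contribution also integrates to zero in $r$, because it is a derivative.

Hence $q(\cdot,y)$ is a subdensity of mass $1/2$, and (17) gives $\pi\ge\phi_{3\sigma}/4$. Use $\xi$ to draw $r$ from $q\{\cdot,u^\top(X+\sigma\epsilon-x_0)\}$, with the remaining mass at $\infty$. By (17), $r+jy$ has the conditional law of $W$. Finally,
$$z_\beta(X)+b(r+jy)=z_0+(\beta+jbu)^\top(X-x_0)+br,$$
which has the form (2). ∎

### B.8 Proof for Theorem 2

**(i)** For some $\beta\in B$, we have $z_\beta>a$ on $\Omega$. Under both $Z=z_\beta(X)$ and $Z=z_\beta(X)+1$, every patient is censored and $S=1$ on $\mathcal O$. The two targets are $0$ and $1$, so $\mathcal R_n\ge1/2$.

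**(ii)** Put $L_n=\log n/\log\log n$, and fix $\eta\in(0,1)$.

*Upper bound.* Take $k=\lceil(1+\eta)L_n\rceil$, so that $c^k/\sqrt{k!}=n^{-(1+\eta)/2+o(1)}$. Apply Proposition S.1 with $S'=\widehat S$, take expectations, and use Theorem 1. The maximal risk is at most
$$n^{-1/2}\exp\{(\kappa(1+\eta)V(\rho')+o(1))L_n\}.$$
Now let $\eta\downarrow0$ and $\rho'\downarrow\rho^*$. The estimator depends on neither quantity.

*Reduction of the lower bound.* Suppose two models have $S\ge1/2$, their one-observation laws have squared Hellinger distance at most $1/(8n)$, and their targets differ by $\Delta_n$. Their $n$-observation laws are then at total variation distance less than $1/2$. The two-point inequality gives $\mathcal R_n\ge\Delta_n/4$.

Randomization can be removed with arbitrarily small loss, in the manner of Dvoretzky et al. (1951). Put $\nu_x=N(x,\sigma^2I_d)$, and partition $\mathbb R^d$ into small cubes $Q$. Since $\nu_0(\cdot\mid Q)$ is atomless, there is a link without $\xi$ that has the same output law as $g$ under each $\nu_0(\cdot\mid Q)$. The two links then have the same output law under the mixture $\sum_Q\nu_x(Q)\nu_0(\cdot\mid Q)$.

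As the cubes shrink, this mixture tends to $\nu_x$ in total variation, uniformly for bounded $x$. Since $h<1/2$, condition (A3) is preserved. Finally, $a$ is bounded above, so the value $\infty$ can be replaced by a large constant without changing the data or the target. It therefore suffices to construct two models in $\mathcal M(B)$.

If $\rho^*=0$, fix $\beta\in B$. Let $Z=z_\beta(X)$ with probability $1/2$ or $1/2-1/(10\sqrt n)$, and let $Z=\infty$ otherwise. This gives a lower bound of order $n^{-1/2}$, as required.

*A slab containing the late risk set.* Now let $\rho=\rho^*>0$, attained at $\beta\in B$, and put $K=K_\beta-x_0$. The next step is the classical duality between chords and slabs (Rivlin and Shapiro, 1961).

The set of ratios in the definition of $\rho(\beta)$ is open, so $K\cap\rho K=\emptyset$. Separate these two convex sets by a unit vector $u$, and put $M=\sup_{v\in K}u^\top v$. Then $\rho M\le\inf_{v\in K}u^\top v<M$, and so $M>0$. With $y=u^\top(x-x_0)$, the set $K_\beta$ lies in the slab
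$$\mathcal S=\{x:\rho M\le y\le M\}.$$
By concavity, any $x\in\Omega$ with $a(x)\ge z_\beta(x)$ lies in $\overline{K_\beta}$. Hence
$$a(x)<z_\beta(x)\qquad\text{for }x\in\Omega\setminus\mathcal S. \tag{18}$$
The affine map
$$t(y)=\frac{(1+\rho)M-2y}{(1-\rho)M}$$
sends $[\rho M,M]$ onto $[-1,1]$. It sends $0$ to $\alpha=(1+\rho)/(1-\rho)$.

*The two models.* Take $k=\lfloor(1-\eta)L_n\rfloor$ and $\gamma=n^{-1/2}k^{-4}$.

If $\kappa=1$, put $f(y)=T_k(t(y))$ and $\beta^\circ=\beta$. Use Lemma S.4 with $j=0$ and $\omega=0$, once with $P=f$ and once with $P=0$.

If $\kappa=2$, compose the function of Lemma S.3 with $t(y)$. The result has the form $f(y)=2\operatorname{Re}\{e^{i\omega y}P(y)\}$, with $|\omega|\le ck$ and $\log\|P\|_1\le ck\log\log k$. Choose an interior point $\beta^\circ$ of $B$, and $b$ so small that $\beta^\circ\pm bu\in B$. Use Lemma S.4 at $\beta^\circ$, once with $(j,P)=(1,P)$ and once with $(j,P)=(-1,-\overline P)$.

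In both cases, the left side of (7) is at most $n^{-\eta/2+o(1)}$. The models are therefore valid for large $n$. The two conditional distribution functions of $W$ differ by exactly
$$\gamma\,\chi(w,y)\cos(\omega w)\,f(y). \tag{19}$$
The target corresponds to $w=y=0$, so
$$\Delta_n=\gamma|f(0)|\ge n^{-1/2}\exp\{\kappa kV(\rho^*)-o(k)\}. \tag{20}$$

*Indistinguishability.* For $x\in\mathcal S$, we have $|f(y)|\le k^2$. By (19), the two subdensities of $W$ differ by at most
$$c\gamma k^3(1+|w|)e^{-w^2/(8\sigma^2)}.$$
Both are at least $\phi_{3\sigma}(w)/4$. Their squared Hellinger distance is thus at most $c\gamma^2k^6=o(1/n)$, uniformly in $x$, $b$ and $\beta^\circ$. Censoring cannot increase it.

Now fix $n$ and $x\in\Omega\setminus\mathcal S$, and let $\beta^\circ\to\beta$ and $b\to0$. The laws of $W$ do not depend on these two parameters. By (18), $\mathbb P\{Z\le a(x)\mid X=x\}\to0$ in both models. Both conditional laws of $(Y,\delta)$ therefore converge in total variation to the law of $(C,0)$. By dominated convergence, these profiles contribute arbitrarily little to the squared Hellinger distance.

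For large $n$, we can thus choose $\beta^\circ$ and $b$ so that the total is at most $1/(8n)$. The two-point inequality and (20) give the lower bound, after letting $\eta\downarrow0$. ∎

### B.9 Proof for Corollary 3

We claim that, for every $r>0$, $\mathcal D(S',S)$ is bounded away from zero over models $S'\in\mathcal M(B)$ whose slope is at distance at least $r$ from $\beta$.

Suppose not. Then there are models $S_j$ with slopes $\beta_j\to\beta'\ne\beta$ and $\mathcal D(S_j,S)\to0$. The argument for (15) applies to any compact subset of $\mathcal O$, so $S_j\to S$ in $L^1_{\mathrm{loc}}(\mathcal O)$. Test against smooth compactly supported functions and use Lemma S.1(i). The distributional derivatives of $S$ then satisfy
$$\|\partial_e^kS\|_{L^\infty(\mathcal O)}\le(\|v\|/\sigma)^k\sqrt{k!}$$
for both $e=(v,\beta^\top v)$ and $e=(v,\beta'^\top v)$. These directions span $\mathbb R^{d+1}$.

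We conclude by the classical polynomial argument for separate analyticity. Choose a basis from these directions, and any parallelepiped in $\mathcal O$ with edges along that basis. For each coordinate, Taylor's theorem approximates $S$ within $c^k/\sqrt{k!}$ by a function that is polynomial of degree below $k$ in that coordinate. Every tensor Legendre coefficient whose largest index is $k$ is therefore at most $c^k/\sqrt{k!}$ in absolute value. The Legendre series converges locally uniformly on $\mathbb C^{d+1}$. So $S$ agrees almost everywhere on $\mathcal O$ with an analytic function, which is a contradiction.

The claim and Theorem 1 give $\widehat\beta\to\beta$ in probability. Now apply Proposition S.1 with $B$ replaced by its intersection with a small closed ball about $\beta$. With probability tending to one, this set contains $\widehat\beta$. Upper semicontinuity of $\rho(\cdot)$, together with the choice of $k$ in the upper bound of Section B.8, gives the stated rate.

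Finally, if $g$ is bounded below, then $S=1$ on a nonempty open subset of the connected set $\mathcal O$. If $S(z\mid x)<1$ at some point of $\mathcal O$, then (3) gives $S<1$ on the nonempty open set
$$\{(x',z')\in\mathcal O:z'-\beta^\top x'>z-\beta^\top x\}.$$
No analytic function can agree with $S$ almost everywhere on both sets. ∎
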